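# Aggregation without Side Effects: Small Factors Represent Only Shallow Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which conditional probabilities can be added to a Markov network, using factors that each mention at most $d$ parents, without changing the distribution of the parents. First we prove that every such conditional probability is a decision tree of depth $O(d^9)$, however many parents there are. Conversely, every tree of depth $d$ can be added in this way. No symmetry is assumed, and hard constraints and any fixed number of auxiliary variables are allowed. Second we show that, with positive factors and Boolean parents, the largest number of parents that can affect the child is $\Theta(2^d)$. Third we deduce that a Markov logic network for any non-constant exchangeable aggregator needs ground formulae that grow as a power of the population size, even if it is designed for a single population. The proofs measure changes in probability by their arithmetic height.

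## 1 Introduction

In a directed model, adding a child leaves the distribution of its parents alone. In an undirected model, such as a Markov logic network (MLN) [Richardson and Domingos, 2006], the factors that connect a new variable to the old ones usually change the distribution of the old ones. We call such a change a **side effect**. One factor over the child and all of its parents avoids side effects, but this is of little use when there is a parent for every individual in a population. We would like to know what can be done with small factors.

Poole et al. [2012] settled the smallest case. If a Boolean child has independent Boolean parents and no factor mentions two parents, then at most one parent affects the child. Buchman and Poole [2015] took up the question for general relational aggregators, and obtained negative results that cover relational logistic regression. Koponen [2025] showed that quantifier-free MLNs and lifted Bayesian networks are incomparable. These later results concern exchangeable models that are held fixed while the population grows.

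Several situations call for a result without those assumptions:

- The parents need not be exchangeable. In ordinary logistic regression each parent has its own weight.
- The model can depend on the population. A modeler may choose new formulae and weights for each population size.
- The child can have more than two values, and can be accompanied by auxiliary variables whose purpose is to cancel its side effects.

We give one characterization that covers all of these. Up to a polynomial, the factor size needed to avoid side effects equals the depth needed to write the conditional probability as a decision tree. Such trees are the standard representation of context-specific independence [Boutilier et al., 1996]. Thus small factors can avoid side effects only when, in every situation, a few parents determine the child's distribution and the rest are ignored.

We begin with examples and the statement of the result. We then define a distance between probability distributions in which small steps cannot accumulate, and use it to construct the tree. Finally we bound the number of parents that can matter, and show how factor size must grow with the population.

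## 2 Basic Definitions

The **parents** are random variables $R_1,\dots,R_N$ with finite ranges. We write $\Omega$ for the set of their joint assignments, and $x,y$ for elements of $\Omega$. A **context** assigns values to some of the parents, and its **size** is the number of parents assigned.

A **factor** is a non-negative real function of some variables. The **order** of a function $f:\Omega\to[0,\infty)$ is the least $d$ such that $f$ is a product of factors that each depend on at most $d$ parents. Constants have order 0. Restricting a function to a context does not increase its order. If $f$ is positive everywhere, so is each of its factors.

A **decision tree** tests one parent at each internal node and has a branch for each value of that parent. It computes a function if the function is constant in the context of every leaf. Its **depth** is the largest number of tests on a path.

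The new variables are a child $Q$ and, possibly, some auxiliary variables. We combine them into one variable $J$ with $m\ge 2$ values, so that $Q$ is a function of $J$. A Boolean child with no auxiliary variables has $m=2$.

Suppose the parents have a positive distribution $P_0$. We multiply it by factors that each depend on $J$ and on at most $d$ parents, and renormalize. Let $\Phi(j,x)$ be the product of these factors. There are **no side effects** if the parents still have distribution $P_0$, which holds exactly when $\sum_j\Phi(j,x)$ is a positive constant. The functions $f_j(x)=P(J=j\mid x)$ then satisfy

$$f_1+\dots+f_m=1,\qquad \text{each } f_j \text{ has order at most } d. \tag{1}$$

Conversely, any solution of (1) can be added without side effects. We assume $d\ge1$.

In an MLN each ground formula is a factor, and hard formulae give factors with zeros. The setting of Poole et al. [2012] is also an instance of (1). If the whole distribution $P(Q\mid R_1,\dots,R_N)\prod_iP(R_i)$ is a Markov network with at most $d$ parents per factor, we discard parent values of probability zero and divide by $\prod_iP(R_i)$.

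## 3 Conditional Probabilities as Trees

**Example 1.** Suppose $P(J\mid x)$ is computed by a tree of depth $d$. For each leaf, take the factor that equals the leaf's probability of $J$ if $x$ reaches that leaf, and equals 1 otherwise. These factors give a solution of (1).

With Boolean parents, a complete tree can test a different parent at each internal node. If its leaves carry distinct positive distributions, $2^d-1$ parents affect the child.

The depth can be larger than the order.

**Example 2.** Arrange $d^2$ Boolean parents in $d$ rows of length $d$. Let $Q$ be true exactly when every row contains a true parent. Then $P(q\mid x)$ is a product of $d$ clauses of length $d$. Also, $Q$ is false exactly when every choice of one parent from each row includes a false parent. So $P(\neg q\mid x)$ has order at most $d$ as well. The multilinear polynomial for $P(q\mid x)$ has degree $d^2$, so any tree needs depth $d^2$.

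The depth must also depend on $m$.

**Example 3.** Let $J$ be the index of the first true parent, or 0 if there is none. Each $f_j$ is a product of literals, so $d=1$. Here $m=N+1$, and any tree needs depth $N$.

Our main result bounds the depth in terms of $m$ and $d$ alone.

**Theorem 1.** *There are constants $C_m=m^{O(m)}$ such that every solution $(f_1,\dots,f_m)$ of (1) is computed by a decision tree of depth at most $C_m d^9$. In particular, so is $P(Q\mid x)$.*

Some special cases follow from known results. For $d=1$, the splitting theorem for product tensors of Lovitz and Petrov [2023] shows that at most $m-1$ parents matter. For a deterministic Boolean child of Boolean parents, the bound $d^2$ is the classical relation between certificates and decision trees [Blum and Impagliazzo, 1987]. If the parents are Boolean and $P(q\mid x)$ takes just two positive values, then its logarithm is a rescaled Boolean function of degree at most $d$. The results of Nisan and Szegedy [1994] then apply.

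The last of these arguments uses the fact that every change in a Boolean function has the same size. A general solution of (1) comes with no such guarantee. It might take exponentially many values, with each parent having a far smaller effect than the one before. The next section removes this difficulty by changing how effects are measured.

## 4 Measuring Changes in Probability

### 4.1 Heights

We use the following standard facts [Bombieri and Gubler, 2006, Chapter 1]. Let $F\subset\mathbb R$ be a finite extension of $\mathbb Q$. Each **place** $v$ of $F$ gives an absolute value $|\cdot|_v$. An infinite place extends the usual absolute value of $\mathbb Q$. A finite place lies above a prime $p$, has $|p|_v=1/p$, and satisfies $|a+b|_v\le\max(|a|_v,|b|_v)$.

Each place has a weight $\omega_v=[F_v:\mathbb Q_v]/[F:\mathbb Q]$. The weights of the infinite places sum to 1, as do the weights of the places above any one prime. For $a\neq0$ we have $|a|_v=1$ at all but finitely many places, and the **product formula** holds:

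$$\sum_v\omega_v\log|a|_v=0 .$$

The **height** of a list of elements of $F$ is

$$h(a_1,\dots,a_s)=\sum_v\omega_v\log\max(1,|a_1|_v,\dots,|a_s|_v).$$

For non-zero $a$ and $b$, the product formula gives

$$h(a)=\tfrac12\sum_v\omega_v\bigl|\log|a|_v\bigr|,\qquad h(a/b)=\sum_v\omega_v\log\max(|a|_v,|b|_v). \tag{2}$$

Hence $h(1/a)=h(a)$ and $h(ab)\le h(a)+h(b)$. By Kronecker's theorem, a non-zero number of height 0 is a root of unity. So the only positive number of height 0 is 1.

For example, multiplying a probability by $1+10^{-100}$ barely changes it, but the multiplier has height about $100\log 10$.

Part (b) of the next proposition uses a congruence argument in the style of Dobrowolski [1979]. Results of this kind about points of small height are well known; see Bombieri and Zannier [1995]. We prove the form that we need.

**Proposition 1.** *Let $\theta,u_1,\dots,u_s,w_1,\dots,w_s$ be positive elements of $F$. Suppose that, for some choice of signs, $U=\sum_l\pm u_l$ and $W=\sum_l\pm w_l$ satisfy $\theta U=W\ne0$. Let $\rho=h(u_1,\dots,u_s,w_1,\dots,w_s)$. Then:*

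*(a) $h(\theta)\le\rho+\log s$.*

*(b) If $h(\theta)+\rho\le 1/(72s^2)$, then $h(\theta)\le\rho$.*

*Proof.* For (a), apply (2) to $\theta=W/U$. The triangle inequality loses a factor of at most $s$ at the infinite places, and nothing at the finite ones.

For (b), write $\theta U-W=0$ as $\sum_{l=1}^{2s}\sigma_la_l=0$, where $\sigma_l=\pm1$ and the $a_l$ are the numbers $\theta u_l$ and $w_l$. Then

$$H:=h(a_1,\dots,a_{2s})\le h(\theta)+\rho\le 1/(72s^2).$$

Define $S(\tau)=\sum_l\sigma_la_l^\tau$ for real $\tau$, so that $S(1)=0$.

Let $p$ be a prime. By the multinomial theorem, $S(p)=S(p)-S(1)^p$ is $p$ times a polynomial of degree $p$ in the $a_l$ with integer coefficients. Put $\mu_v=\max(1,|a_1|_v,\dots,|a_{2s}|_v)$. Then $|S(p)|_v$ is at most $\mu_v^p/p$ at places above $p$, at most $\mu_v^p$ at the other finite places, and at most $2s\mu_v^p$ at infinite places. If $S(p)\neq0$, the product formula gives

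$$0\le \log(2s)-\log p+pH .$$

For $4s\le p\le36s^2$ the right side is at most $\frac12-\log2<0$. So $S(p)=0$ for every prime in this range. The range contains at least $2s$ primes, because the $k$-th prime is at most $k^2$ for $k\geq2$, and we may take $k=6s$.

A non-trivial linear combination of $k$ exponentials with distinct positive bases has at most $k-1$ real zeros, by Rolle's theorem and induction. Therefore the signs attached to each distinct value among the $a_l$ sum to zero. Since $U\ne0$, the terms of $\theta U$ do not all cancel among themselves. So $\theta u_l=w_{l'}$ for some $l$ and $l'$, and (2) gives $h(\theta)\le\rho$. □

### 4.2 Distances between Distributions

Let $\Delta$ be the set of vectors $\pi=(\pi_0,\pi_1,\dots,\pi_m)$ with positive entries in $F$ such that

$$\pi_0=1=\pi_1+\dots+\pi_m .$$

These are the positive distributions on $m$ values, with a constant coordinate attached. They span a space of dimension at most $m$, and two distinct points of $\Delta$ are linearly independent. Define a metric on $\Delta$, and a constant, by

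$$\operatorname{dist}(\pi,\pi')=\sum_{j=1}^m h(\pi'_j/\pi_j),\qquad \eta=\frac1{144\,(m!)^4}.$$

The next proposition says that two tight groups of points with the same span are close to each other, unless their distance lies in a fixed interval. It is a version of the gap principle of Mumford [1965], which has been used to count solutions of unit equations [Beukers and Schlickewei, 1996; Evertse et al., 2002].

**Proposition 2.** *Let $Y,Y'\subset\Delta$ have the same linear span. Suppose that all of $Y$ is within distance $r$ of $\pi\in Y$, and all of $Y'$ is within distance $r$ of $\pi'\in Y'$. Then $\delta=\operatorname{dist}(\pi,\pi')$ satisfies*

$$\delta\le4m^3r\qquad\text{or}\qquad\eta<\delta\le4m^4 .$$

*Proof.* Let $k\le m$ be the dimension of the span. Choose bases from $Y$ and from $Y'$, and make them the rows of matrices $B$ and $B'$, with columns indexed by $0,\dots,m$. Write $B_I$ for the submatrix on a set $I$ of $k$ columns. Since $B'$ is an invertible matrix times $B$,

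$$\det B_I\,\det B'_{I'}=\det B_{I'}\,\det B'_I\qquad\text{for all } I,I'. \tag{3}$$

Fix $I$ with $\det B_I\ne0$. Form a graph on $\{0,\dots,m\}$ by joining $i\in I$ to $j\notin I$ whenever column $i$ has a non-zero coefficient in the expansion of column $j$ in the basis $I$.

This graph is connected. Otherwise, let $C$ be a component that does not contain 0. The columns in $C$ lie in the span of the columns in $I\cap C$. The other columns lie in the span of those in $I\setminus C$, and these two spans meet only in zero. Column 0 is the sum of all the other columns, so the columns in $C$ must sum to zero. This is impossible, because their entries are positive.

Divide column $l$ of $B$ by $\pi_l$, and column $l$ of $B'$ by $\pi'_l$, to obtain matrices $A$ and $A'$. The heights of the entries in any row of $A$ or $A'$ sum to at most $r$. For an edge $ij$, let $I'=(I\setminus\{i\})\cup\{j\}$. Both sides of (3) are then non-zero, and (3) becomes

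$$\theta\,\det A_I\,\det A'_{I'}=\det A_{I'}\,\det A'_I,\qquad \theta=\frac{\pi'_j/\pi_j}{\pi'_i/\pi_i}.$$

Each product of two determinants is a signed sum of $s=(k!)^2$ monomials. Each monomial uses any entry of $A$ or $A'$ at most once. So the height of the list of all these monomials is at most the sum of the heights of the entries, and Proposition 1 applies with $\rho\le2mr$.

Every $j$ is joined to 0 by a path of at most $m$ edges, and $\pi'_0/\pi_0=1$. Hence $\delta\le m^2\max h(\theta)$, where the maximum is over the edges.

Now suppose $\delta>4m^3r$. By part (a),

$$\delta\le m^2(2mr+2\log m!)\le\delta/2+2m^4,$$

so $\delta\le4m^4$. If also $\delta\le\eta$, then for every edge

$$h(\theta)+\rho\le\delta+2mr\le2\eta\le1/(72s^2).$$

Part (b) would give $\delta\le2m^3r$, a contradiction. □

### 4.3 Chains of Small Steps

In the usual distance, any two distributions are joined by a sequence of arbitrarily small steps. In our distance, the length of the largest step limits how far such a sequence can go, however many steps it has. Put

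$$a=8m^3,\qquad\Gamma=2m\,a^{2m}/\eta .$$

**Proposition 3.** *Let $r>0$ and $\pi^0,\dots,\pi^\ell\in\Delta$. If consecutive points are within distance $r$, then $\operatorname{dist}(\pi^0,\pi^\ell)\le\Gamma r$.*

*Proof.* Let $r'=r$ if $r\ge m$ or $2a^mr\le\eta$, and let $r'=m$ otherwise. In each case $r\le r'$ and $a^mr'\le\Gamma r$. We show, by induction on $\ell$, that a sequence with steps at most $r$ and span of dimension $k$ has

$$\delta:=\operatorname{dist}(\pi^0,\pi^\ell)\le a^kr' .$$

This suffices, since $k\le m$. If $k=1$, all the points are equal.

Suppose $k\geq 2$, and take the shortest initial segment that spans the whole space. Its proper initial segments have dimension at most $k-1$. By induction, all its points are within $a^{k-1}r'+r'\le2a^{k-1}r'$ of $\pi^0$. Likewise, the shortest spanning final segment lies within $2a^{k-1}r'$ of $\pi^\ell$. Proposition 2 gives $\delta\le a^kr'$ or $\eta<\delta\le4m^4$.

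If $r'\ge m$, the second alternative also gives $\delta\le a^kr'$. Otherwise $r'=r$ and $2a^mr\le\eta$. Induction applied to $\pi^0,\dots,\pi^{\ell-1}$ then gives $\delta\le a^mr+r\le\eta$, so the second alternative does not occur. □

## 5 Constructing the Tree

### 5.1 Disjoint Changes

We first show that few disjoint sets of parents can each have a large effect. This is the block sensitivity argument of Nisan and Szegedy [1994], adapted to vectors in the $\ell_1$ norm.

**Proposition 4.** *Let $G:\Omega\to\mathbb R^t$ be a sum of functions that each depend on at most $d$ parents. Let $M>0$ be the $\ell_1$ diameter of its image, and let $\varepsilon>0$. Suppose $y_1,\dots,y_b$ differ from $x$ on pairwise disjoint sets of parents, and $\|G(y_l)-G(x)\|_1\ge\varepsilon M$ for every $l$. Then $b\le48d^4/\varepsilon^2$.*

*Proof.* For $z\in\{0,1\}^b$, let $x^z$ be obtained from $x$ by making the changes of every $y_l$ with $z_l=1$. The function $g(z)=G(x^z)-G(x)$ is a multilinear polynomial of degree at most $d$. Its linear coefficients are $g_l=G(y_l)-G(x)$.

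Given a set $L\subseteq\{1,\dots,b\}$, put $z_l=\tau$ for $l\in L$ and $z_l=0$ otherwise. For $0\le\tau\le1$ the resulting polynomial in $\tau$ is an average of values of $g$, so it has norm at most $M$. Markov's inequality states that a real polynomial of degree at most $d$, bounded in absolute value by $M$ on $[0,1]$, has derivative bounded by $2d^2M$ there. Applying it at $\tau=0$ to each linear functional of norm one gives

$$\Bigl\|\sum_{l\in L}g_l\Bigr\|_1\le2d^2M .$$

Hence every signed sum $\sum_l\pm g_l$ has norm at most $4d^2M$.

For real numbers $c_l$ and independent uniform signs, the Khintchine and Cauchy–Schwarz inequalities give

$$\mathbb E\Bigl|\sum_l\pm c_l\Bigr|\ge\Bigl(\tfrac13\sum_lc_l^2\Bigr)^{1/2}\ge\frac{\sum_l|c_l|}{\sqrt{3b}} .$$

Summing over the $t$ coordinates yields $4d^2M\ge b\,\varepsilon M/\sqrt{3b}$, which is the claim. □

### 5.2 Positive Factors

Put $\Lambda=4m^4/\eta$ and $c_m=m\,(48\,\Gamma^2\Lambda^2)^2$. The constants $c_m$ increase with $m$, and $c_m=m^{O(m)}$.

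**Proposition 5.** *If $f_1,\dots,f_m$ are positive and satisfy (1), there is a context of size at most $c_md^8$ in which they are all constant.*

*Proof.* For fixed $\Omega$, $m$ and $d$, this is a first-order statement about the finitely many entries of the factors. By Tarski [1951], such a statement holds over $\mathbb R$ if and only if it holds over the real algebraic numbers. So we may assume that all the entries lie in a number field $F\subset\mathbb R$.

Let $\pi(x)=(1,f_1(x),\dots,f_m(x))\in\Delta$, and define

$$G(x)=\bigl(\tfrac12\,\omega_v\log|f_j(x)|_v\bigr)_{j,v}.$$

Only finitely many places contribute. Taking logarithms turns products of factors into sums, so $G$ is a sum of functions of at most $d$ parents. By (2),

$$\|G(x)-G(y)\|_1=\operatorname{dist}(\pi(x),\pi(y)).$$

Let $M$ be the diameter of $\pi(\Omega)$. If $M=0$ we are done. Otherwise let $r=M/(\Gamma\Lambda)$, and join two points of $\pi(\Omega)$ if their distance is at most $r$. Call the connected components **clusters**. By Proposition 3, each cluster has diameter at most $M/\Lambda$. Points in different clusters are more than $r$ apart.

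Put $b=48\,\Gamma^2\Lambda^2d^4$. We claim that every $x$ satisfies a context of size at most $b^2$ that determines its cluster. The argument is that of Nisan [1991]. Call a set of parents **sensitive** at $x$ if some change confined to that set changes the cluster. By Proposition 4, any assignment has at most $b$ pairwise disjoint sensitive sets.

A minimal sensitive set has at most $b$ elements. To see this, let $y$ be obtained from $x$ by a change on that set that changes the cluster. By minimality, resetting any one of its parents to its value in $x$ restores the original cluster. So each of these parents alone is sensitive at $y$.

Now take a maximal disjoint family of minimal sensitive sets at $x$. Its union has at most $b^2$ elements and meets every sensitive set. Fixing these parents as in $x$ gives the claimed context.

Choose $x,x'$ with $\operatorname{dist}(\pi(x),\pi(x'))=M$. Let $Y$ and $Y'$ be the images under $\pi$ of the contexts just found for $x$ and $x'$. Each has diameter at most $M/\Lambda$. There are two cases.

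- One of $Y,Y'$ spans a smaller space than $\pi(\Omega)$ does. We restrict to its context.
- Both span the same space as $\pi(\Omega)$. Since $M>4m^3M/\Lambda$, Proposition 2 gives $\eta<M\le4m^4$. We restrict to either context, and the diameter falls to at most $4m^4/\Lambda=\eta$.

Repeat this on the remaining parents until the diameter is 0. The first case occurs at most $m-1$ times. The second occurs at most once, because the diameter never increases. In total we fix at most $mb^2=c_md^8$ parents. □

### 5.3 Arbitrary Factors

It remains to allow zeros, and to pass from one good context to a whole tree. We show that testing the parents of one good context lowers the order on every branch. This follows the degree reduction of Nisan and Smolensky [see Buhrman and de Wolf, 2002]. Kothari et al. [2026] also exploit the fact that a single good context is enough.

*Proof of Theorem 1.* We first find a context in which every $f_j$ is constant. Start with the empty context. Suppose some $f_j$ takes both zero and non-zero values in the current context. Choose an assignment in this context where $f_j$ is zero, and a factor of $f_j$ that vanishes there. Fixing the at most $d$ parents of that factor makes $f_j$ identically zero.

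After at most $m$ such steps, each $f_j$ is identically zero or everywhere positive. If only one is positive, it equals 1. Otherwise apply Proposition 5 to the positive ones. We obtain a set $T$ of at most $md+c_md^8$ parents, and an assignment $\alpha$ to $T$, under which every $f_j$ is constant.

Suppose that not all the $f_j$ are constant on $\Omega$. By (1), the non-constant ones have a constant sum, and this sum is positive. So some non-constant $f_j$ has a constant value $c>0$ under $\alpha$. Let $e\ge1$ be its order, and take a factorization that attains this order.

Write $y$ for an assignment to the parents outside $T$. Let $u(y)$ be the product of the factors that mention no parent in $T$, and let $w$ be the product of the other factors. Then $u(y)\,w(\alpha,y)=c$ for all $y$, so every factor of $w(\alpha,\cdot)$ is positive. For any assignment $\beta$ to $T$,

$$f_j(\beta,y)=c\,\frac{w(\beta,y)}{w(\alpha,y)} .$$

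Each factor of $w$ mentions at most $e-1$ parents outside $T$. So $f_j(\beta,\cdot)$ has order at most $e-1$.

The tree tests all of $T$ and continues recursively on each branch. The sum of the orders of $f_1,\dots,f_m$ starts at no more than $md$ and falls in every round. The depth is therefore at most

$$md\,(md+c_md^8)\le C_md^9,\qquad C_m=m(m+c_m). \qquad\square$$

## 6 Dependence on the Number of Parents

### 6.1 How Many Parents Can Matter

Theorem 1 bounds the number of Boolean parents that affect the child by $2^{C_md^9}$. For positive factors, which correspond to MLNs with finite weights, Example 1 is in fact optimal up to a constant.

**Theorem 2.** *Suppose the parents are Boolean. A positive solution of (1) depends on at most $m^{O(m)}\,2^d$ parents. For every $m\ge2$ and $d$, some positive solution depends on $2^d-1$ parents.*

*Proof.* The second statement is Example 1. For the first, we combine Proposition 5 with the weighting method of Chiarelli et al. [2020].

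Write $g=(\log f_1,\dots,\log f_m)$ as a multilinear polynomial with vector coefficients. Its degree is the largest order of any $f_j$. Let $\deg_i(g)$ be the largest degree of a monomial of $g$ that contains $x_i$. Give parent $i$ the weight $2^{-\deg_i(g)}$, or weight 0 if it does not occur.

The weight of $i$ is at most the average of its weights in the two restrictions of any other parent $l$. If both restrictions depend on $i$, this holds because restriction does not raise $\deg_i$. If only one does, then $\partial g/\partial x_i$ equals $x_l$ or $1-x_l$ times the derivative of that restriction. In that restriction $\deg_i$ is lower by exactly one, so the weight doubles. If neither does, the weight is 0. By iteration, the same inequality holds for restrictions of any set of other parents.

Let $W_e$ be the supremum of the total weight over positive solutions of degree at most $e$, so that $W_0=0$. Suppose $g$ has degree $e\ge1$. The context of Proposition 5 meets every monomial of degree $e$, since such a monomial would otherwise survive the restriction. Let $T$ consist of those parents of the context that occur in a monomial of degree $e$.

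Then $|T|\le c_me^8$, each parent in $T$ has weight $2^{-e}$, and every restriction of $T$ has degree at most $e-1$. Hence

$$W_e\le c_m\,e^82^{-e}+W_{e-1}.$$

It follows that $W_d\le c_m\sum_{e\ge1}e^82^{-e}=m^{O(m)}$. Every parent that matters has weight at least $2^{-d}$, so there are at most $2^dW_d$ of them. □

### 6.2 Growth with Population

Consider logistic regression on $N$ Boolean parents with arbitrary non-zero weights, or a noisy-or in which every parent has an effect. When all parents are false, changing any one of them changes the probability. So any tree has depth $N$, and a representation without side effects needs $C_md^9\ge N$.

For relational aggregators, no particular form is needed.

**Proposition 6.** *Let the parents be the ground atoms of some predicates, with arities between 1 and $k$, over a population of size $n$. Suppose $P(Q\mid x)$ is invariant under permutations of the individuals and is not constant. Then every representation without side effects satisfies*

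$$2k\,C_md^9>n .$$

*Proof.* Take the tree of Theorem 1, and two leaves with different values of $P(Q\mid x)$. Each of their contexts mentions at most $kC_md^9$ individuals. If $2kC_md^9\le n$, some permutation moves the individuals of the second context away from those of the first. By invariance, the permuted context still forces the second value. It shares no atom with the first context, so some assignment satisfies both. This is a contradiction. □

Thus, for fixed $m$ and $k$, some ground formula must mention $\Omega(n^{1/9})$ parent atoms. For fixed $d$ and $k$, the new variables must have $\Omega(\log n/\log\log n)$ joint values. The proposition applies to one population at a time. The MLN may name individuals, contain hard formulae, and be chosen with knowledge of $n$.

## 7 Beyond These Assumptions

The theorem needs non-negative factors. With signed factors, let $Q$ and an auxiliary variable take values in $\{0,1\}$, and put $f_{q,0}=\frac12$ and $f_{q,1}=\frac12(-1)^q\prod_i(-1)^{x_i}$. These four functions sum to 1, use one parent per factor, and make $Q$ the parity of the parents.

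It needs every assignment of the parents to be possible. If exactly one parent is always true, the factors $p_i^{x_i}$ for $q$ and $(1-p_i)^{x_i}$ for $\neg q$ have no side effects. For distinct $p_i$, a tree needs depth $N-1$.

It is also a statement about exact representation. Let $u$ be the mean of $N$ parents with values $\pm1$, and let $P(q\mid x)=\frac12+\frac u4$, which needs depth $N$. The degree-$d$ Taylor polynomials of $\log(\frac12\pm\frac u4)$ have error at most $2^{-d}$. So side effects can be made very small in a case where they cannot be removed.

Auxiliary predicates with an instance for each individual make $m$ exponential in the population size, and Theorem 1 then gives no useful bound. The same is true of quantified formulae whose groundings mention the whole population.

Two quantitative questions are open. What is the best exponent of $d$? Example 2 and Theorem 1 place it between 2 and 9. Can the dependence on $m$ be made polynomial? Example 3 shows that it is at least linear.

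## 8 Conclusion

A decision tree gives an obvious way to put a conditional probability into an undirected model using small factors. We have shown that, with a fixed number of auxiliary states, every conditional probability that can be put in with small factors has such a tree, at a polynomial cost in depth.

- The obstacle to aggregation does not come from exchangeability, or from sharing weights across population sizes. It is present in every ground Markov network.
- With positive factors and Boolean parents, the single effective parent permitted when $d=1$ becomes $\Theta(2^d)$ parents in general. Only polynomially many of them are needed to determine the child's distribution in any one situation.
- An exact undirected model of aggregation over a large population must use large factors or a growing number of auxiliary states.
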